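# On Extracting Minimum Clique Covers in Perfect Graphs Using Few Rounds of Lovász's Theta Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum clique cover problem in perfect graphs, which is equivalent to their optimal coloring. The known general algorithms find the cliques one after another. We show that this can be avoided. For a perfect graph $G$ on $n$ vertices, we give a randomized algorithm that always returns a minimum clique cover. In expectation, it uses $O(\alpha(G))$ theta computations, arranged in $O(\sqrt n\log^2 n)$ parallel rounds. Each computation involves an induced subgraph of $G$ or of its complement, polynomially bounded weights, and inverse polynomial accuracy. The unweighted ones must return a solution near the central path, as path-following methods do. We prove that the transformation of Yildirim and Fan-Orzechowski, applied to such a solution, recognizes all cliques that can be used in a minimum cover. We then sample these cliques with Gumbel weights. The main step is an inequality that charges conflicts among the samples to a potential function, with only a logarithmic loss.

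**Keywords:** minimum clique cover, graph coloring, Lovász's theta function, perfect graphs, parallel algorithms

## 1. Introduction

Let $G=(V,E)$ be a simple, undirected graph on $n$ vertices. A set of vertices is stable if no two of its members are adjacent, and it is a clique if every two are adjacent. We write $\alpha(G)$ for the largest size of a stable set. The minimum clique cover (MCC) problem asks for a partition of $V$ into as few cliques as possible. It is the graph coloring problem for the complement $\overline G$.

Every clique cover has at least $\alpha(G)$ members, and $G$ is *perfect* if the corresponding bound is attained in every induced subgraph. Lovász's theta number [11] lies between $\alpha(G)$ and the size of a minimum cover, and it is the value of a semidefinite program (SDP). Grötschel, Lovász, and Schrijver used it to find both a maximum stable set and a minimum clique cover of a perfect graph in polynomial time [5, 6].

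Yildirim and Fan-Orzechowski [16] showed that a rough solution of this SDP can be transformed into a vector that identifies one vertex of a maximum stable set. Their algorithm commits to that vertex and solves the SDP again on a smaller graph. They proposed a similar treatment of the MCC problem as future work.

For stable sets, the repetition is unnecessary: with Alizadeh's random perturbation of the weights, one SDP suffices with high probability [2]. This works because the stable sets are the vertices of a tractable convex set, and no such set is known for minimum clique covers. We therefore ask the following question.

*Must the theta problem be solved again after each clique is chosen, or can a minimum clique cover be extracted in a sublinear number of rounds of approximate theta computations?*

We prove that $O(\sqrt n\log^2n)$ rounds and $O(\alpha(G))$ computations suffice in expectation. Alternatively, $O(\sqrt n\log^{3/2}n)$ rounds suffice with $O(\alpha(G)\log n)$ computations. The computations within a round are independent of one another, and only elementary operations take place between rounds. The precise requirements on each computation are given in Section 2.

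The closest earlier algorithm is that of [5, 6]. It finds one clique of the cover by alternating, up to $n$ times, between a weighted clique problem and a stable set problem. It then starts over on the remaining graph. The recent walk-counting algorithm of Ahmadi, Kothari, and Tang [1] replaces the SDP solver but retains this reduction. Both have at least $\alpha(G)$ successive stages, and $\alpha(G)$ can be linear in $n$. The coloring algorithm of Chudnovsky et al. [3] is polynomial for bounded clique number. Gong, Cifuentes, and Toriello [4] round a single SDP solution to a maximum weight stable set in several classes of perfect graphs. We know of no earlier sublinear bound on the number of rounds for the MCC problem in general perfect graphs.

Several of our ingredients come from earlier work. Accepting the longest feasible prefix of a random sequence is the method of Karp, Upfal, and Wigderson [9], which finds a maximal member of an independence system on $m$ elements in $O(\sqrt m)$ rounds. Our elements are cliques, of which there may be exponentially many, and we have no efficient way to sample them uniformly. We optimize over them with Gumbel weights instead, as in perturb-and-MAP sampling [15]. The expected optimal value then replaces the logarithm of their number, an idea related to [7, 8].

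Our main technical contribution is Proposition 3.2, which shows that this replacement loses only a factor of $O(\log n)$. For arbitrary set families the loss can be of order $n$.

Section 2 shows how an approximate solution recognizes the usable cliques. Section 3 studies random usable cliques, and Section 4 presents and analyzes the algorithm. Section 5 contains final remarks.

### 1.1. Notation

Throughout, $G$ is perfect and $n\ge5$. For $U\subseteq V$, the induced subgraph on $U$ is $G_U$, and $\alpha(U):=\alpha(G_U)$, with $\alpha(\emptyset)=0$. The empty set counts as a clique. The incidence vector of $S$ is $\chi^S$, and $u(S):=\sum_{i\in S}u_i$ for a vector $u$.

We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $J=ee^T$, and $E_{ij}=e_ie_j^T+e_je_i^T$. The trace inner product is $A\bullet B$. We work in exact real arithmetic and fix
$$
M:=6n^3,\qquad \delta:=\frac1{8n^2},\qquad \epsilon:=\frac{\delta}{2M}=\frac1{96n^5}. \tag{1}
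$$

## 2. Theta function: Formulations and essential cliques

Let $H$ be a graph on $m\ge 1$ vertices. Its theta number is the common optimal value of the primal-dual pair
$$
\text{(T1}(H))\qquad \max\{J\bullet X:\ I\bullet X=1,\ X_{ij}=0\text{ for }(i,j)\in E(H),\ X\succeq0\},
$$
$$
\text{(T2}(H))\qquad \min\Big\{\lambda:\ Z=\lambda I-J-\sum_{(i,j)\in E(H)}y_{ij}E_{ij}\succeq0\Big\}.
$$
The duality gap of a feasible pair is $X\bullet Z=\lambda-J\bullet X$. We call a feasible pair *centered* if $X$ and $Z$ are positive definite and
$$
X^{1/2}ZX^{1/2}\succeq\frac{X\bullet Z}{2m}\,I. \tag{2}
$$
This is the usual wide neighborhood of the central path.

For a weight vector $c$, we also consider
$$
\text{(T3}(H,c))\qquad \max\{c^Tx:\ x\in TH(H)\},
$$
where
$$
TH(H):=\left\{x:\ \exists Y\text{ with }\begin{bmatrix}Y&x\\x^T&1\end{bmatrix}\succeq0,\ \operatorname{diag}(Y)=x,\ Y_{ij}=0\text{ for }(i,j)\in E(H)\right\}.
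$$
If $H$ is perfect, then $\overline H$ is perfect [10], the theta number of $H$ equals $\alpha(H)$, and, by [6],
$$
TH(H)=\operatorname{conv}\{\chi^S:\ S\text{ is stable in }H\}. \tag{3}
$$

A *theta computation* is one of the following tasks, for a nonempty $U\subseteq V$.

- **(A)** Find a centered pair for (T1($G_U$)) and (T2($G_U$)) with gap at most $\epsilon$. This also gives $\alpha(U)=\lceil J\bullet X\rceil$.
- **(B)** Given $c$ with $\|c\|_\infty\le7n^3$, find a feasible solution of (T3($\overline{G_U},c$)) whose value is within $\epsilon$ of the optimum.

A *round* is a collection of theta computations whose inputs are all specified before any of them is performed.

Each task takes $O(\sqrt n\log n)$ interior-point iterations. Put $m=|U|$. For (A), start a short-step primal-dual method [12] at $X=I/m$ and $y=0$, with $\lambda$ a sufficiently large constant multiple of $m$. Its iterates satisfy (2). For (B), the feasible matrices have entries in $[-1,1]$, and the one with $x=e/(2m)$ and $Y=I/(2m)$ has least eigenvalue at least $1/(6m)$. The bound therefore follows from the barrier method [14].

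### 2.1. Essential cliques

Let $U\neq\emptyset$. Following [4], a clique of $G_U$ is *essential* if it meets every maximum stable set of $G_U$. We denote the family of these cliques by $\mathcal K(U)$.

A set $U'$ is a *residue* of $U$ if it is obtained from $U$ by zero or more steps, each of which deletes an essential clique of the current set. The next lemma collects standard facts. Its last part is the linear algebra behind the algorithm of [5].

**Lemma 2.1.** *Let $U\subseteq V$ be nonempty.*

*(i) For a clique $K\subseteq U$, we have $\alpha(U\setminus K)=\alpha(U)-1$ if $K$ is essential, and $\alpha(U\setminus K)=\alpha(U)$ otherwise. Moreover, $\mathcal K(U)\ne\emptyset$.*

*(ii) If $U'$ is a nonempty residue of $U$, then $\mathcal K(U')\subseteq\mathcal K(U)$.*

*(iii) There are maximum stable sets $S_1,\dots,S_r$ of $G_U$, with $r\le|U|$, such that a clique of $G_U$ is essential if and only if it meets all of them.*

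**Proof:** A clique and a stable set share at most one vertex, which gives the first assertion of (i). Since $G$ is perfect, $U$ can be partitioned into $\alpha(U)$ cliques. Every maximum stable set meets each of them, so they are essential.

For (ii), it suffices to consider $U'=U\setminus K$ with $K\in\mathcal K(U)$. If $S$ is a maximum stable set of $G_U$, then $S\setminus K$ is one of $G_{U'}$. Hence every member of $\mathcal K(U')$ meets $S$.

For (iii), choose maximum stable sets whose incidence vectors form a basis for the span of all such vectors. For any maximum stable set $S$, write $\chi^S=\sum_j\beta_j\chi^{S_j}$. Comparing cardinalities gives $\sum_j\beta_j=1$. If a clique $K$ meets every $S_j$, then $|K\cap S|=\sum_j\beta_j|K\cap S_j|=1$. □

By (i), deleting essential cliques until no vertex remains always produces a cover by exactly $\alpha(G)$ cliques.

### 2.2. Recognition from an approximate solution

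For a positive definite feasible solution $X$ of (T1($H$)), define $x=h(X)$ by
$$
x_i:=\frac{(Xe)_i^2}{(J\bullet X)\,X_{ii}}. \tag{4}
$$
Yildirim and Fan-Orzechowski proved that $h(X)\in TH(H)$ and $e^Th(X)\ge J\bullet X$ [16, Proposition 2.1 and equation (17)].

At a point in the relative interior of the exact optimal face, the tight clique inequalities are those of the essential cliques; see [4, Section 3.1]. We need a quantitative version for approximate solutions.

**Proposition 2.1.** *Let $(X,Z)$ be an output of task (A) for $U$, and let $x=h(X)$. Every clique $K$ of $G_U$ satisfies*
$$
1-\epsilon\le x(K)\le1\quad\text{if }K\in\mathcal K(U),\qquad\quad x(K)\le1-\frac1{2n}\quad\text{if }K\notin\mathcal K(U).
$$

**Proof:** Put $k=\alpha(U)$. The first assertion follows the proof of [16, Proposition 3.1]. By (3), $x$ is a convex combination of incidence vectors of stable sets, so $x(K)\le1$. Since $e^Tx\ge k-\epsilon$, the sets of size less than $k$ have total coefficient at most $\epsilon$. An essential clique meets all the other sets, so it satisfies $x(K)\ge1-\epsilon$.

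Now suppose that a maximum stable set $S$ is disjoint from $K$. The matrix $\chi^S(\chi^S)^T/k$ is feasible for (T1($G_U$)) and has value $k$. Therefore,
$$
\frac1k(\chi^S)^TZ\chi^S=\lambda-k\le\lambda-J\bullet X=X\bullet Z.
$$
By (2), $Z\succeq\frac{X\bullet Z}{2n}X^{-1}$. It follows that
$$
(\chi^S)^TX^{-1}\chi^S\le2nk. \tag{5}
$$

Define
$$
q:=e-\sum_{i\in K}\frac{(Xe)_i}{X_{ii}}\,e_i.
$$
Since $X_{ij}=0$ for distinct $i,j\in K$,
$$
q^TXq=J\bullet X-\sum_{i\in K}\frac{(Xe)_i^2}{X_{ii}}=(J\bullet X)(1-x(K))\le k(1-x(K)).
$$
Also $q^T\chi^S=k$, because $S\cap K=\emptyset$. The Cauchy–Schwarz inequality and (5) give
$$
k^2\le(q^TXq)\big((\chi^S)^TX^{-1}\chi^S\big)\le2nk^2(1-x(K)).\qquad\square
$$

## 3. Properties of random essential cliques

Let $\xi\in\mathbb R^V$ have independent components with the Gumbel distribution
$$
\Pr[\xi_i\le a]=\exp\big(-\exp(-a)/n\big),\qquad a\in\mathbb R. \tag{6}
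$$
One can take $\xi_i=-\ln(-n\ln u_i)$ with $u_i$ uniform on $(0,1)$. The density of $\xi_i$ is at most $1/2$. Its mean is Euler's constant minus $\ln n$, and
$$
\Pr[\xi_i>a]\le\exp(-a)/n. \tag{7}
$$

Almost surely, distinct subsets of $V$ have distinct $\xi$-weights. For nonempty $U$, let $K_U(\xi)$ be the member of $\mathcal K(U)$ of largest weight.

Given the vector $x$ of Proposition 2.1, the following procedure, called $\mathrm{Draw}(U,x)$, attempts to compute this clique.

1. Generate $\xi$. If $\|\xi\|_\infty>n$, return $\emptyset$.
2. Perform task (B) with $c_i=Mx_i+\xi_i$ for $i\in U$, obtaining a vector $z$.
3. Return $\{i\in U:z_i>1/2\}$.

**Proposition 3.1.** *$\mathrm{Draw}(U,x)$ always returns a clique of $G_U$. With probability at least $1-1/(4n)$, it returns $K_U(\xi)$.*

**Proof:** By (3), $z$ is a convex combination of incidence vectors of cliques of $G_U$. Thus $z_i+z_j\le1$ for distinct nonadjacent $i,j$, which proves the first assertion.

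By (6), (7), and $n\ge5$,
$$
\Pr[\|\xi\|_\infty>n]\le\exp(-n)+n\exp(-\exp(n)/n)\le2\exp(-n)\le\frac1{8n}.
$$

Next we use the isolation argument of [13]. Suppose that $i$ belongs to some, but not all, members of $\mathcal K(U)$. The largest weight of a member containing $i$, minus the largest weight of a member avoiding $i$, equals $\xi_i-a_i$, where $a_i$ does not depend on $\xi_i$. If the two heaviest members differ in weight by less than $\delta$, then $|\xi_i-a_i|<\delta$ for any $i$ in their symmetric difference. By the density bound, this event has probability at most $n\delta=1/(8n)$.

Assume that neither exceptional event occurs, and put $K^*=K_U(\xi)$. By Proposition 2.1, every other essential clique $K$ satisfies
$$
c(K^*)-c(K)\ge\delta-M\epsilon=\delta/2.
$$
Every nonessential clique $K$ satisfies
$$
c(K^*)-c(K)\ge\frac M{2n}-M\epsilon-2n^2=n^2-\delta/2\ge\delta/2.
$$
Since $z$ has error at most $\epsilon$, the cliques other than $K^*$ have total coefficient at most $2\epsilon/\delta<1/2$ in the convex combination. The procedure therefore returns $K^*$. □

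Independent essential cliques need not belong to a common minimum cover, because deleting one can make another nonessential. We measure this effect by the potential
$$
\phi(U):=1-\mathbb E\Big[\max_{K\in\mathcal K(U)}\xi(K)\Big],\qquad U\neq\emptyset. \tag{8}
$$
It is used only in the analysis.

**Lemma 3.1.** *For every nonempty $U$ and every $K\in\mathcal K(U)$,*
$$
0\le\phi(U)\le1+|K|\ln n.
$$
*If $U'$ is a nonempty residue of $U$, then $\phi(U')\ge\phi(U)$.*

**Proof:** By (7), $\mathbb E[\max\{\xi_i,0\}]\le1/n$, so the expectation in (8) is at most one. It is at least $\mathbb E[\xi(K)]\ge-|K|\ln n$. The last assertion follows from Lemma 2.1(ii). □

We now prove the main inequality. It says that if a random essential clique is likely to be lost in passing to a residue, then the potential increases nearly in proportion.

**Proposition 3.2.** *If $U'$ is a fixed nonempty residue of $U$, then*
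$$
\Pr[K_U(\xi)\notin\mathcal K(U')]\le12\,\big(\phi(U')-\phi(U)\big)\ln n+\frac1{n^2}. \tag{9}
$$

**Proof:** We describe $\mathcal K(U')$ inside $\mathcal K(U)$ by two kinds of conditions.

- For each $i\in U\setminus U'$, the clique must avoid $\{i\}$.
- For each stable set $S$ given by Lemma 2.1(iii) for $U'$, the clique must meet $S$.

Discard the conditions that no member of $\mathcal K(U)$ violates. Number the remaining ones $1,\dots,\ell$, where $\ell\le n$. Let $B_j$ be the set, $\{i\}$ or $S$, that occurs in condition $j$.

Let $K_j$ be the heaviest member of $\mathcal K(U)$ that violates condition $j$, and put $f_j=\xi(K_j)$. Let $g_j$ be the largest weight of a member that satisfies condition $j$. Such a member exists because $\emptyset\neq\mathcal K(U')\subseteq\mathcal K(U)$.

The identity of $K_j$ depends only on the components of $\xi$ outside $B_j$. Indeed, for a condition of the first kind, all violators contain $i$. For a condition of the second kind, all violators avoid $S$.

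Set $L=3\ln n$ and $\gamma=\ln(1+1/L)$. Write $\Pr_j$ for probability conditional on the components outside $B_j$. We claim that
$$
\Pr\nolimits_j[f_j>g_j]\le3\Pr\nolimits_j[f_j>g_j+\gamma]+n^{-3}. \tag{10}
$$

For a condition of the first kind, $f_j-g_j=\xi_i-a$, where $a$ is fixed by the conditioning. Put $s=\exp(-a)/n$ and $\theta=\exp(-\gamma)=L/(L+1)$. By concavity,
$$
\Pr\nolimits_j[f_j>g_j+\gamma]=1-\exp(-\theta s)\ge\theta(1-\exp(-s))=\theta\Pr\nolimits_j[f_j>g_j].
$$
Since $\theta\ge1/3$, inequality (10) follows.

For a condition of the second kind, the conditioning fixes $f_j$. A clique that satisfies the condition contains *exactly one* vertex of the stable set $S$. Hence
$$
g_j=\max_{i\in S}(\xi_i+a_i),\qquad a_i:=\max\{\xi(K\setminus\{i\}):\ i\in K\in\mathcal K(U)\},
$$
where an empty maximum is $-\infty$, and the conditioning fixes every $a_i$. Independence and (6) give, for every real $s$,
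$$
\Pr\nolimits_j[f_j>g_j+s]=\exp(-\Lambda\exp(s)),\qquad \Lambda:=\frac1n\sum_{i\in S}\exp(a_i-f_j).
$$
Thus, if $\pi=\Pr_j[f_j>g_j]$, then
$$
\Pr\nolimits_j[f_j>g_j+\gamma]=\pi^{1+1/L}.
$$
If $\pi<n^{-3}$, then (10) is immediate. Otherwise $\pi^{1/L}\ge\exp(-1)>1/3$, and (10) again holds.

Let $A_j$ be the event that $K_j$ satisfies conditions $1,\dots,j-1$. This event is determined by the components outside $B_j$. We may therefore multiply (10) by its indicator and take expectations, obtaining
$$
\Pr[A_j\text{ and }f_j>g_j]\le3\Pr[A_j\text{ and }f_j>g_j+\gamma]+n^{-3}. \tag{11}
$$
Up to a null set, the event on the left says that $j$ is the first condition violated by $K_U(\xi)$. These events are disjoint, and their union is the event in (9). The events on the right are contained in them, so they are also disjoint.

Finally, consider
$$
D:=\max_{K\in\mathcal K(U)}\xi(K)-\max_{K\in\mathcal K(U')}\xi(K).
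$$
We have $D\ge0$ and $\mathbb E[D]=\phi(U')-\phi(U)$. Every member of $\mathcal K(U')$ satisfies all the conditions, so $D\ge f_j-g_j$ for each $j$. Summing (11) and applying Markov's inequality gives
$$
\Pr[K_U(\xi)\notin\mathcal K(U')]\le3\Pr[D>\gamma]+n^{-2}\le\frac3\gamma\,\mathbb E[D]+n^{-2}.
$$
Since $1/\gamma\le L+1\le4\ln n$, the proof is complete. □

The structure of the subfamily $\mathcal K(U')$ is needed here, as the following example shows.

**Example 1.** Let $G$ be the complete multipartite graph with $m=n/2$ parts $\{u_j,v_j\}$. Its essential cliques are the $2^m$ transversals. Consider the subfamily of those containing an even number of the vertices $u_j$. The heaviest transversal lies outside this subfamily with probability $1/2$.

Restricting to the subfamily costs at most $\min_j|\xi_{u_j}-\xi_{v_j}|$. These differences are independent logistic variables, so
$$
\Pr[|\xi_{u_j}-\xi_{v_j}|>s]=\frac2{1+\exp(s)}\le\exp(-s/2)\qquad\text{for }s\ge0.
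$$
The expected cost is therefore at most $2/m$. For arbitrary subfamilies, the factor $12\ln n$ in (9) would have to be replaced by one of order at least $n$.

## 4. The algorithm

The algorithm draws a batch of cliques from a single approximate solution. It then keeps the longest prefix of the batch along which the stability number decreases at every step. A parameter $\rho$ controls the size of the batch.

**Algorithm 1** Minimum Clique Cover Algorithm for Perfect Graphs

**Require:** a perfect graph $G=(V,E)$ and a number $\rho\ge2$.

1. Set $U\leftarrow V$ and $\mathcal C\leftarrow\emptyset$.
2. **While** $U\ne\emptyset$, perform steps 3–8.
3. *(First round.)* Perform task (A) for $U$. Set $k\leftarrow\lceil J\bullet X\rceil$, $x\leftarrow h(X)$, and $N\leftarrow\lceil k/\rho\rceil$.
4. *(Second round.)* Obtain $K_1,\dots,K_N$ from independent calls of $\mathrm{Draw}(U,x)$.
5. Set $U_s\leftarrow U\setminus(K_1\cup\dots\cup K_s)$ for $s=0,\dots,N$.
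6. *(Third round.)* Compute $\alpha(U_s)$ for $s=1,\dots,N$, using task (A) when $U_s\ne\emptyset$.
7. Let $t$ be the largest $s\in\{0,\dots,N\}$ with $\alpha(U_s)=k-s$.
8. Add the cliques $U_{s-1}\setminus U_s$, $s=1,\dots,t$, to $\mathcal C$. Set $U\leftarrow U_t$.
9. Output $\mathcal C$.

Apart from the theta computations, an iteration only evaluates (4), generates random weights, compares numbers, and forms unions. These operations have logarithmic parallel depth.

**Theorem 4.1.** *Let $G$ be a perfect graph on $n\ge5$ vertices, let $\alpha=\alpha(G)$, and let $\rho\ge2$. Algorithm 1 terminates with probability one, and its output is always a minimum clique cover. The expected number of rounds is at most*
$$
12\min\left\{\alpha,\ \ 1+\rho\ln n+\frac{384\,n\ln^2n}{\rho}\right\}, \tag{12}
$$
*and the expected number of theta computations is at most*
$$
12\,\alpha\left(1+\frac{768\,n\ln^2n}{\rho^2}\right). \tag{13}
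$$

**Proof:** Each set $U_{s-1}\setminus U_s$ is a clique, so its deletion decreases the stability number by at most one. The equality $\alpha(U_t)=k-t$ forces a decrease at each of the first $t$ steps. Every accepted clique is therefore essential when it is deleted. By Lemma 2.1(i), any output is a partition of $V$ into $\alpha$ cliques.

Call an iteration *full* if $t=N$. Call it *pruning* if $t<N$ and
$$
\phi(U_t)-\phi(U)\ge\frac1{48N\ln n}, \tag{14}
$$
where $U$ is the set at the start of the iteration. Since $N\le k$, the set $U_t$ is nonempty when $t<N$. An iteration of either kind is *productive*.

*Probability of a productive iteration.* We condition on everything that precedes step 4. Let $\xi^1,\dots,\xi^N$ be the vectors generated in that step. Define $U_s^*$ and $t^*$ as in steps 5 and 7, but using the cliques $K_U(\xi^s)$ in place of $K_s$.

For $s<N$, the event $t^*\ge s$ is equivalent to $\alpha(U_s^*)=k-s$, so it depends only on $\xi^1,\dots,\xi^s$. On this event, $U_s^*$ is a nonempty residue of $U$. Put
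$$
p_s:=\Pr\nolimits_\xi[K_U(\xi)\notin\mathcal K(U_s^*)],
$$
where $\xi$ is a fresh random vector.

If $t^*=s$, then $K_U(\xi^{s+1})\notin\mathcal K(U_s^*)$. Since $\xi^{s+1}$ is independent of its predecessors,
$$
\Pr\Big[t^*=s\text{ and }p_s<\frac1{2N}\Big]\le\frac1{2N}.
$$
Sum over $s<N$. With probability at least $1/2$, either $t^*=N$, or $t^*<N$ and $p_{t^*}\ge1/(2N)$. In the latter case, Proposition 3.2 and the bound $n^{-2}\le1/(4N)$ give (14) with $U^*_{t^*}$ in place of $U_t$.

By Proposition 3.1, the probability that some $K_s$ differs from $K_U(\xi^s)$ is at most $N/(4n)\le1/4$. Thus each iteration is productive with conditional probability at least $1/4$.

*Number of full iterations.* A full iteration replaces $k$ by a number at most $(1-1/\rho)k$, and no iteration increases $k$. Every run therefore has at most $1+\rho\ln n$ full iterations. Their batch sizes sum to at most $\alpha$.

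*Number of pruning iterations.* Fix a run and list its accepted cliques in order. If the run does not terminate, extend the list by deleting further essential cliques. We obtain a partition $Q_1,\dots,Q_\alpha$ of $V$. For $0\le j<\alpha$, put
$$
\phi_j:=\phi\big(V\setminus(Q_1\cup\dots\cup Q_j)\big).
$$
By Lemma 3.1, this sequence is nonnegative and nondecreasing, and $\phi_j\le1+|Q_{j+1}|\ln n$. Consequently,
$$
\sum_{j=1}^{\alpha-1}(\alpha-j)(\phi_j-\phi_{j-1})=\sum_{j=1}^{\alpha-1}(\phi_j-\phi_0)\le\alpha+n\ln n\le2n\ln n. \tag{15}
$$

In a pruning iteration, (14) implies $t\ge1$. Hence $N\ge2$, so $k>\rho$ and $N\le2k/\rho$. Also $t\le N-1<k/\rho\le k/2$.

This iteration accounts for the terms $j=\alpha-k+1,\dots,\alpha-k+t$ on the left of (15). Each of them has $\alpha-j\ge k/2$. By (14), their sum is at least
$$
\frac k2\cdot\frac1{48N\ln n}\ge\frac{\rho}{192\ln n}.
$$
Different iterations account for different terms, and all terms are nonnegative. Every run therefore has at most $384\,n\ln^2n/\rho$ pruning iterations. Each has batch size at most $2\alpha/\rho$.

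*Expected totals.* A productive iteration accepts at least one clique, so there are also at most $\alpha$ of them. The minimum in (12) thus bounds the number of productive iterations in every run. By the conditional probability bound, the expected number of all iterations is at most four times as large. In particular, the algorithm terminates almost surely. Each iteration has three rounds, which proves (12).

Similarly, the batch sizes of the productive iterations sum to at most $\alpha(1+768\,n\ln^2n/\rho^2)$. Since $N$ is determined before step 4, the expected sum of all batch sizes is at most four times this number. An iteration uses at most $2N+1\le3N$ theta computations, which proves (13). □

**Corollary 4.1.** *A minimum clique cover of a perfect graph $G$ can be found by a randomized algorithm that never errs and uses, in expectation, either*

- *$O(\alpha(G))$ theta computations in $O(\sqrt n\log^2n)$ rounds, or*
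- *$O(\alpha(G)\log n)$ theta computations in $O(\sqrt n\log^{3/2}n)$ rounds.*

*The same holds for an optimal coloring, with the chromatic number in place of $\alpha(G)$.*

**Proof:** Take $\rho=\sqrt n\ln n$ or $\rho=\sqrt{n\ln n}$ in Theorem 4.1. For coloring, apply the algorithm to $\overline G$. □

The exponent $1/2$ cannot be improved merely by changing the batch size or the sampling distribution.

**Example 2.** Let $G$ have no edges, and let the cliques in a batch be drawn independently from any one distribution. The first $s$ draws are accepted only if they are distinct singletons. By Maclaurin's inequality, for $s\le n$ this has probability at most
$$
\prod_{j=0}^{s-1}\Big(1-\frac jn\Big)\le\exp\Big(-\frac{s(s-1)}{2n}\Big).
$$
An iteration thus accepts $O(\sqrt n)$ cliques in expectation, and $\Omega(\sqrt n)$ iterations are needed. This limits the prefix rule with identically distributed independent draws. It is not a lower bound for other algorithms.

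## 5. Concluding remarks

We have shown that the cliques of a minimum cover of a perfect graph need not be extracted one at a time. With the second choice in Corollary 4.1, the expected length of the longest chain of dependent interior-point iterations is $O(n\log^{5/2}n)$. Solving one SDP from scratch for each clique gives the bound $O(n^{3/2}\log n)$.

Our results are theoretical, and we have not implemented the algorithm. The tolerance in (1) amounts to $O(\log n)$ digits, but it is considerably smaller than the one needed for stable sets in [16]. We have not optimized this tolerance or the constants.

We do not know whether polylogarithmically many rounds suffice, or whether Theorem 4.1 has a deterministic counterpart. Example 2 suggests that a smaller exponent will require resolving many conflicts within a single batch.
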